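# Penalty Runaway in ASPEN: The Mini-Batch Scenario and Iteration Complexity under Nonlinear Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** ASPEN is a quadratic penalty method for equality-constrained finite sums, in which an additional sample decides whether a step is accepted or the batch is enlarged. We ask whether it can remain a mini-batch method when the constraints matter, and what its mini-batch phase costs. We consider bounded runs that satisfy the linear independence constraint qualification. If the multipliers are nonzero, then from almost every starting point the full sample is reached almost surely, even when all data points are identical. On large heterogeneous data sets, the number of accepted mini-batch steps is bounded in probability, independently of the data size. The iterate then freezes, and the penalty parameter grows by a factor $\gamma$ per rejected step. Let $R$ be the number of rejections that lead to the full sample. For a sphere constraint and line search tolerances $k^{-a}$, we show that for most $R$ the number of iterations needed for a small fixed accuracy lies between constant multiples of $\gamma^{R/a}$ and $\gamma^R$. With unit increments of the batch, this is exponential in the data size. Finally, a modified method reaches accuracy $\nu$ in $O(R+\nu^{-3})$ expected iterations and never enlarges its batch on identical data.

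## 1 Introduction

This paper concerns the problem

$$\min_x\ f(x):=\frac1N\sum_{i=1}^N f_i(x)\quad\text{subject to}\quad h(x)=0,\tag{1.1}$$

with smooth, possibly nonconvex $f_i:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$, $1\le m\le n$. In learning applications $N$ is large, so one would like to work with small batches for as long as the data allow.

Additional sampling is one way to decide how long that is. A step computed from a batch is tested on an independent sample, often a single function. If the test fails, the step is rejected and the batch grows. The approach was developed for unconstrained problems [3, 6, 10] and extended to linear equality and box constraints [9, 8]. Krejić, Krklec Jerinkić, Ostojić and Vučićević [7] combined it with a quadratic penalty and the non-monotone line search of [11]. They analyze the resulting method, ASPEN, in two scenarios: either the batch stays smaller than $N$ forever, or the full sample is reached. They do not determine which scenario occurs, and they give no complexity bound.

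Bounds are known for the two ingredients separately. For bound constraints and a single test function, [8, Theorem 3.5 and Remark 1] gives $RN+O(\nu^{-2})$ expected iterations for accuracy $\nu$. Here $R$ is the number of rejections that lead to the full sample, and some function is assumed to fail the test at every iteration. For the deterministic quadratic penalty method with a first-order inner solver, Goyens and Grapiglia [4] obtain $\tilde O(\nu^{-3})$. Stochastic penalty methods with prescribed penalty sequences also have polynomial bounds [1, 2].

One might therefore expect ASPEN to cost about as much as its two ingredients together. We show that they interact instead. A rejection leaves the iterate unchanged, but it can still increase the penalty parameter. This enlarges the gradient of the penalty function, and the test asks for a decrease proportional to the square of that gradient. Beyond a threshold no step can pass, so each rejection causes the next one. Most of the paper is devoted to proving that typical runs cross this threshold and take very long to recover.

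The contributions are the following. They concern runs that are bounded and satisfy the linear independence constraint qualification (LICQ), as in [7].

- If no feasible point is an unconstrained stationary point of all the $f_i$, the mini-batch scenario has probability zero from almost every starting point (Theorem 3.4).
- For large heterogeneous data sets and general nonlinear constraints, the iterate freezes after a number of iterations that does not grow with $N$. The full sample phase then starts with a penalty parameter of order $\gamma^R$, where $\gamma$ is the penalty growth factor (Theorem 3.5).
- For the sphere constraint, which is used in all experiments of [7], we prove lower and upper bounds on the iteration count that are both exponential in $R$ (Theorem 3.7). They apply to ordinary logistic regression.
- A modified method needs $O(R+\nu^{-3})$ expected iterations, with no heterogeneity assumption and a constant independent of $N$ (Theorem 4.1). The overhead of additional sampling is thus of order $R$, compared with $RN$ in [8].

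To pass from late iterates back to the starting point, we pull null sets back through countably many gradient maps, as Musat and Boumal [12] do for saddle avoidance. Lemma 3.3 uses the invariant cone technique of hyperbolic dynamics.

**Paper organization.** Section 2 recalls ASPEN and states the modification. Sections 3 and 4 analyze the two methods. Section 5 treats logistic regression, and Section 6 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $J(x)$ for the Jacobian of $h$. LICQ at $x$ means that $J(x)$ has rank $m$. "Almost every" (a.e.) and "null" refer to Lebesgue measure, while "almost surely" (a.s.) refers to the sampling. A statement holds "w.h.p." if the probability that it fails tends to zero as $N\to\infty$. A point $x$ is *$\nu$-KKT* if $\|h(x)\|\le\nu$ and $\|\nabla f(x)+J(x)^T\lambda\|\le\nu$ for some $\lambda$. The first $k$ for which $x_k$ is $\nu$-KKT is denoted by $T_\nu$.

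## 2 The algorithm

For a nonempty $S\subseteq\mathcal N:=\{1,\dots,N\}$, let

$$f_S=\frac1{|S|}\sum_{i\in S}f_i,\qquad q=\frac12\|h\|^2,\qquad F_S(x,\mu)=f_S(x)+\mu q(x).$$

We abbreviate $F_i=F_{\{i\}}$ and $F=F_{\mathcal N}$. Gradients are taken with respect to $x$. The parameters are $\beta,\eta,c\in(0,1)$, $C,\mu_0>0$, $\gamma>1$, and a positive, nonincreasing, summable sequence $\{\epsilon_k\}$. As in the experiments of [7], the additional sample is a single index.

**Algorithm 1 (ASPEN [7]).** Given $x_0$ and $N_0$, repeat for $k=0,1,\dots$

1. Choose $\mathcal N_k\subseteq\mathcal N$ with $N_k$ elements, and set $g_k=\nabla F_{\mathcal N_k}(x_k,\mu_k)$.
2. Let $\alpha_k$ be the largest of $1,\beta,\beta^2,\dots$ for which $\bar x_k=x_k-\alpha_kg_k$ satisfies
$$F_{\mathcal N_k}(\bar x_k,\mu_k)\le F_{\mathcal N_k}(x_k,\mu_k)-\eta\alpha_k\|g_k\|^2+\epsilon_k.\tag{2.1}$$
3. *Full sample (FS) phase, $N_k=N$.* Accept the step, that is, set $x_{k+1}=\bar x_k$ and $N_{k+1}=N_k$. Set $\mu_{k+1}=\gamma\mu_k$ if $\|g_k\|<1/\mu_k$, and $\mu_{k+1}=\mu_k$ otherwise.
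4. *Mini-batch (MB) phase, $N_k<N$.* Draw $i\in\mathcal N$ uniformly and independently. Accept the step if
$$F_i(\bar x_k,\mu_k)\le F_i(x_k,\mu_k)-c\|\nabla F_i(x_k,\mu_k)\|^2+C\epsilon_k.\tag{2.2}$$
Otherwise reject it, that is, set $x_{k+1}=x_k$ and take $N_{k+1}>N_k$. In either case, set $\mu_{k+1}=\gamma\mu_k$ if $\|h(x_k)\|>\epsilon_k$, and $\mu_{k+1}=\mu_k$ otherwise.

The sample sizes follow a prescribed increasing list, so that exactly $R$ rejections lead from $N_0$ to $N$. For unit increments, $R=N-N_0$. Let $\tau$ be the first FS iteration. The *MB scenario* is the event $\tau=\infty$.

We write $\lambda_k=\mu_kh(x_k)$ for the multiplier estimate and $\mathcal F_k$ for the history before $\mathcal N_k$ is chosen. The fraction of indices that fail the test at iteration $k$ is $p_k$, with $p_k=0$ in the FS phase. Thus $p_k$ is the probability of a rejection given $\mathcal F_k$ and $\mathcal N_k$.

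The modified method separates the penalty parameter from the rejections and scales the test by the step size.

**Algorithm 2 (modified method).** Run Algorithm 1 with three changes.

1. Use $\mu_k=\mu_0(k+1)^{1/3}$ in both phases. Prescribed sequences of this kind are used in [1, 2].
2. Use the trial step sizes $\beta^j\mu_0/\mu_k$, $j=0,1,\dots$
3. Replace $c$ by $c\alpha_k$ in (2.2).

## 3 Convergence analysis

We study the MB phase of Algorithm 1 first, for a fixed problem and then for large $N$. We then turn to the FS phase, and combine the two in Theorem 3.7.

**Assumption A1.** The functions $h$ and $f_i$ are twice continuously differentiable. Each $f_i$ is nonnegative, has an $L$-Lipschitz gradient, and satisfies $f_i(0)\le L$.

Adding constants to the $f_i$ affects neither algorithm, so for a fixed problem nonnegativity only means boundedness from below. Since $\|\nabla f_i\|^2\le2Lf_i$, the $f_i$ and their gradients are bounded on bounded sets, uniformly in $i$.

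Throughout, $X$ is a compact set on which LICQ holds. Let $\sigma>0$ be a lower bound on the singular values of $J$ on $X$. Let $G$ be an upper bound on $f_i$, $\|\nabla f_i\|$, $\|h\|$ and $\|J\|$ on the convex hull of $X$. The letter $K$ denotes positive constants that may change from line to line. They may depend on $X,h,L$ and the parameters, but not on $N,N_0,R$ or $k$. If $x_k\in X$, then for every $S$,

$$\sigma\|\lambda_k\|-G\le\|\nabla F_S(x_k,\mu_k)\|\le G\|\lambda_k\|+G.\tag{3.1}$$

The first lemma shows that the tolerance $\epsilon_k$ forces a minimal step length.

**Lemma 3.1.** *Suppose that A1 holds and $x_k\in X$. Then $\alpha_k\ge1/(K\mu_k)$ in both algorithms. In Algorithm 1, either $\alpha_k=1$ or*

$$(\alpha_k\mu_k\|g_k\|)^2\ge\mu_k\epsilon_k/K.\tag{3.2}$$

*Proof.* If the first trial step is taken, then $\alpha_k\ge\mu_0/\mu_k$. Otherwise $\alpha=\alpha_k/\beta$ violates (2.1), and we claim that

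$$\alpha\|g_k\|^2+\epsilon_k\le K\mu_k\alpha^2\|g_k\|^2.$$

If $\alpha\|g_k\|\le1$, this follows from Taylor's formula, because the Hessian of $F_{\mathcal N_k}(\cdot,\mu_k)$ is bounded by $K\mu_k$ within distance one of $X$. If $\alpha\|g_k\|>1$, it follows from $\|g_k\|\le K\mu_k$ and $\epsilon_k\le K\mu_k$. The claim implies $g_k\ne0$ and both assertions. ∎

The next lemma identifies the threshold mentioned in the introduction.

**Lemma 3.2.** *Suppose that A1 holds. There is a constant $\Lambda>0$, independent of $N$, with the following property. If $N_k<N$, $x_k\in X$ and $\|\lambda_k\|>\Lambda$, then all remaining MB steps are rejected, whichever samples are drawn.*

*Proof.* Since $F_i(\bar x_k,\mu_k)\ge0$, inequality (2.2) implies

$$c\|\nabla F_i(x_k,\mu_k)\|^2\le G+\tfrac12G\|\lambda_k\|+C\epsilon_0.$$

By (3.1), this is impossible when $\|\lambda_k\|$ exceeds a constant $\Lambda$. After a rejection, $x_{k+1}=x_k$ and $\|\lambda_{k+1}\|\ge\|\lambda_k\|$, so the argument repeats. ∎

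Below the threshold, the increases of the penalty parameter add only a summable amount to the penalty function. Indeed, $\|\lambda_{k+1}\|\le\Lambda$ implies

$$(\mu_{k+1}-\mu_k)\,q(x_{k+1})\le\frac{\Lambda^2}2\Big(\frac1{\mu_k}-\frac1{\mu_{k+1}}\Big).\tag{3.3}$$

These terms are absent from the telescoping sum in the proof of [7, Theorem 3.3], so we use (3.3) rather than that theorem.

The *gradient maps* of a $C^2$ function $\phi$ are the countably many maps

$$x\mapsto x-\beta^j\nabla(\phi+\mu_0\gamma^lq)(x),\qquad j,l=0,1,\dots$$

We call $\phi$ *nondegenerate* if each of these maps has a nonsingular derivative a.e. Preimages of null sets under them are then null [12, Theorem 6]. The condition is mild. For a fixed matrix $H$, $\det(I-sH)$ vanishes for finitely many $s$. By Fubini's theorem, any $\phi$ therefore becomes nondegenerate when $\phi$ and $\mu_0$ are multiplied by a.e. common positive factor.

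We will show that the MB scenario requires steps far beyond the stability limit of the gradient method. A *$\delta$-chain* is an infinite sequence $(x_k,S_k,\alpha_k,\mu_k)$, not necessarily generated by the algorithm, with $x_k\in X$, $\alpha_k\in\{1,\beta,\beta^2,\dots\}$, $\mu_{k+1}\in\{\mu_k,\gamma\mu_k\}$ and

$$x_{k+1}=x_k-\alpha_k\nabla F_{S_k}(x_k,\mu_k),\qquad\|\nabla F_{S_k}(x_k,\mu_k)\|\le\delta,\qquad\alpha_k\mu_k\ge1/\delta.$$

**Lemma 3.3.** *Suppose that A1 holds and fix $N$. There is $\delta>0$ such that, for every initial penalty value, the set $B$ of initial points of $\delta$-chains is null.*

*Proof.* Call a vector $d$ *steep at $y$* if $\|J(y)d\|\ge\sigma\|d\|/2$. Suppose that $y,y'\in X$ both make a chain step with the same $(S,\alpha,\mu)$, and that $d=y'-y$ is steep at $y$ with $\|d\|\le3\delta$. Let $y^+$ be the successor of $y$ and $d^+$ the new difference. We claim that for small $\delta$,

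$$d^+\text{ is steep at }y^+,\qquad\tfrac14\sigma^2\alpha\mu\|d\|\le\|d^+\|\le3\delta.\tag{3.4}$$

Write $J=J(y)$ and $w=J^TJd$. Then $\|w\|\ge\sigma^2\|d\|/2$, and $\|Jw\|\ge\sigma\|w\|$ because $w$ lies in the range of $J^T$. We have $\mu\ge1/\delta$, and $\|\mu h(y')\|\le K$ by (3.1). Hence

$$\begin{aligned}\nabla F_S(y',\mu)-\nabla F_S(y,\mu)&=\nabla f_S(y')-\nabla f_S(y)+(J(y')-J)^T\mu h(y')+\mu J^T(h(y')-h(y))\\&=\mu(w+r),\end{aligned}$$

where $\|r\|\le K(1/\mu+\|d\|)\|d\|\le K\delta\|w\|$. The left side has norm at most $2\delta$. For small $\delta$ this gives $\|d\|\le8\delta^2/\sigma^2\le\delta$, and thus $\|d^+\|\le3\delta$. Moreover, $d^+=-\alpha\mu(w+r')$ with $r'=r-d/(\alpha\mu)$, and $\|r'\|\le K\delta\|w\|$. Since $\|J(y^+)-J\|\le K\delta$, (3.4) follows.

Cover $X$ by finitely many balls $U$ of diameter at most $3\delta$, each with a unit vector that is steep at all points of $U\cap X$. Fix such a ball and a line parallel to its vector. By (3.4), the points of $B\cap U$ on this line whose chains share the labels $(S_k,\alpha_k,\mu_k)_{k<t}$ form a set of diameter at most

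$$3\delta\prod_{k<t}\frac4{\sigma^2\alpha_k\mu_k}.$$

At each step there are at most $2^{N+1}$ choices of $(S_k,\mu_k)$. Given $\mu_k$, the sum of $1/(\alpha_k\mu_k)$ over the admissible $\alpha_k$ is at most $\delta/(1-\beta)$. The line therefore meets $B\cap U$ in a set of length at most

$$3\delta\Big(\frac{2^{N+3}\delta}{\sigma^2(1-\beta)}\Big)^t.$$

For small $\delta$ this tends to zero as $t\to\infty$. There are finitely many labels at each step, so a diagonal argument shows that $B$ is closed. Fubini's theorem completes the proof. ∎

We can now decide which scenario occurs. The hypothesis on the gradients in the next theorem holds, for instance, if every KKT point has a nonzero multiplier. The $f_i$ may be identical.

**Theorem 3.4.** *Suppose that A1 holds, that every $f_S$ is nondegenerate, and that there is no feasible $x$ with $\nabla f_1(x)=\dots=\nabla f_N(x)=0$. Then, for a.e. $x_0$ and any strategy for choosing $\mathcal N_k$, the following event has probability zero: the MB scenario occurs, the iterates are bounded, and LICQ holds at all their accumulation points.*

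*Proof.* Consider a run in this event. From some iteration on, it lies in one of the countably many compact sets $X=\{x:\|x\|\le j,\ \sigma_{\min}(J(x))\ge1/j\}$.

There are finitely many rejections, so $\sum_kp_k<\infty$ a.s. by the conditional Borel–Cantelli lemma. Since $Np_k$ is an integer, every index satisfies (2.2) for large $k$, as in [7, Lemma 3.1]. Lemma 3.2 then gives $\|\lambda_k\|\le\Lambda$ for large $k$. Summing (2.2) and (3.3), we obtain $\nabla F_i(x_k,\mu_k)\to0$ for every $i$. Hence $g_k\to0$ and $x_{k+1}-x_k\to0$.

If $\lambda_k\to0$ along a subsequence, some accumulation point is feasible and stationary for every $f_i$. This is excluded, so $\liminf\|\lambda_k\|>0$. It follows that $\mu_k\to\infty$, since otherwise $\|\lambda_k\|\le\mu_k\epsilon_k\to0$. From $\nabla f(x_k)+J(x_k)^T\lambda_k\to0$ we also get $J(x_k)^T(\lambda_{k+1}-\lambda_k)\to0$, and thus $\lambda_{k+1}-\lambda_k\to0$.

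Next we show that $\alpha_k\mu_k\to\infty$. If $\mu_{k+1}=\gamma\mu_k$, then

$$G\alpha_k\mu_k\|g_k\|\ge\mu_k\|h(x_{k+1})-h(x_k)\|=\|\lambda_{k+1}/\gamma-\lambda_k\|\ge(1-1/\gamma)\|\lambda_k\|-o(1).$$

If $\mu_{k+1}=\mu_k$, then $\mu_k\epsilon_k\ge\|\lambda_k\|$, and Lemma 3.1 applies. So for every large $k$, either $\alpha_k=1$ or $\alpha_k\mu_k\|g_k\|$ exceeds a fixed positive number. As $g_k\to0$ and $\mu_k\to\infty$, the claim follows.

A tail of the run is therefore a $\delta$-chain, with $\delta$ from Lemma 3.3. Consequently, some finite composition of gradient maps sends $x_0$ into one of countably many null sets $B$, indexed by $j$ and the penalty value. The set of such $x_0$ is null. ∎

Theorem 3.4 leaves open the possibility that the MB phase is long and productive when $N$ is large. To examine this, fix a sequence $f_1,f_2,\dots$ satisfying A1, and let $N\to\infty$ in (1.1) with $x_0$ and the parameters fixed.

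**Assumption A2.**

(a) There is a nondegenerate $C^2$ function $\bar f$ such that $f\to\bar f$ and $\nabla f\to\nabla\bar f$ uniformly on bounded sets.

(b) There is $v>0$ such that, for all large $N$ and all feasible $x\in X$,
$$\min_{i\le N}\|\nabla f_i(x)\|\ge v,\qquad\frac1N\sum_{i=1}^N\|\nabla f_i(x)-\nabla f(x)\|^2\ge v^2.$$

(c) Given $\mathcal F_k$, the batch $\mathcal N_k$ is a uniformly random subset of size $N_k$. Moreover, $N_0\to\infty$ and $R\to\infty$.

Let $\mathcal O(x_0)$ be the countable set consisting of $x_0$ and its images under finite compositions of gradient maps of $\bar f$. The feasible points of $X$ form a null set, so for a.e. $x_0$ none of them lies in $\mathcal O(x_0)$.

For fixed $k$, the function $f_{\mathcal N_k}-\bar f$ and its gradient tend to zero in probability, uniformly on bounded sets. This follows from equicontinuity and Chebyshev's inequality at the points of a finite net. By Lemma 3.1, while the run is in $X$, the pairs $(\alpha_k,\mu_k)$ with $k<t$ range over a finite set independent of $N$. Induction on $k$ thus gives, for every $t$, a finite set $Z_t\subseteq\mathcal O(x_0)\cap X$ such that, for every $\omega>0$, w.h.p.

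$$x_0,\dots,x_t\in X\quad\Longrightarrow\quad\operatorname{dist}(x_k,Z_t)\le\omega\ \text{ for all }k\le t.\tag{3.5}$$

**Theorem 3.5.** *Suppose that A1 and A2 hold and that $\mathcal O(x_0)\cap X$ contains no feasible point. For every $\delta>0$ there are $t\in\mathbb N$ and $\nu>0$, independent of $N$, such that the following holds for all large $N$. Outside an event of probability at most $\delta$, every run that stays in $X$ satisfies*

$$x_t=x_{t+1}=\dots=x_\tau,\qquad\min_{k\le\tau}\|h(x_k)\|>\nu,$$

$$R\le\tau\le R+t,\qquad\mu_0\gamma^{R-t}\le\mu_\tau\le\mu_0\gamma^{R+t}.$$

*Proof.* Call iteration $k$ *free* if $x_j\in X$ and $\|\lambda_j\|\le\Lambda$ for all $j\le k$. We show that a late iteration is unlikely to be free. Steps 1–4 involve a fixed number of iterations, and these belong to the MB phase when $N$ is large.

*Step 1: short steps.* Let $s\in(0,1]$. Call a step *short* if $\|\bar x_k-x_k\|<s$, and *long* otherwise. For a short step at a free iteration, convexity of the squared norm gives

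$$F_i(x_k,\mu_k)-F_i(\bar x_k,\mu_k)\le f_i(x_k)-f_i(\bar x_k)+\lambda_k^T(h(x_k)-h(\bar x_k))\le Ks.$$

We can therefore fix $s$ and $k_0$ so that, at a free iteration $k\ge k_0$, index $i$ accepts a short step only if $\|\nabla F_i(x_k,\mu_k)\|\le v/4$.

By compactness and A1, there is $\rho>0$ such that A2(b) holds, with $v/2$ in place of $v$, at all $x\in X$ with $\|h(x)\|\le\rho$. Increase $k_0$ so that $\epsilon_{k_0}\le\rho$. Call a free iteration $k\ge k_0$ *remote* if $\|h(x_k)\|>\rho$. Every other free iteration $k\ge k_0$ has two properties.

(i) A short step is accepted only if $\|\lambda_k\|\ge\ell:=v/(4G)$. This holds because $\|\nabla f_i(x_k)\|\ge v/2$.

(ii) With conditional probability at least a constant $\bar p>0$, no short step is accepted. Indeed, the numbers $\|\nabla F_i(x_k,\mu_k)\|^2$ are at most $K$ and have mean at least $v^2/4$. So a fixed fraction of them exceed $v^2/16$.

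*Step 2: long steps and remote iterations are few.* A remote iteration has $\mu_k\le\Lambda/\rho$ and increases $\mu_k$, so there are at most $K$ of them.

Fix $u$. W.h.p., $|f_{\mathcal N_k}-\bar f|\le1/u$ on $X$ for all $k<u$. If $u$ is free, we sum (2.1) over the accepted steps, add (3.3), and use $\alpha_k\le1$. This gives

$$\eta\sum_{k<u}\|x_{k+1}-x_k\|^2\le\bar f(x_0)+\mu_0q(x_0)+\sum_k\epsilon_k+\frac{\Lambda^2}{2\mu_0}+2.$$

Hence, w.h.p., a free iteration $u$ is preceded by at most $n_0$ iterations that are remote or accept a long step. The integer $n_0$ does not depend on $u$.

*Step 3: critical iterations recur.* Call a free iteration $k\ge k_0$ *critical* if

$$\epsilon_k<\|h(x_k)\|\le\rho\quad\text{and}\quad\|\lambda_k\|\ge\ell/\gamma.$$

We claim that for each $u\ge k_0$ there is $\Psi(u)>u$, independent of $N$, such that the following holds w.h.p. If $\Psi(u)$ is free, then $[u,\Psi(u))$ contains a remote iteration, an accepted long step, or a critical iteration.

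Choose $u'\ge u$ with $\mu_0\gamma^u\epsilon_{u'}<\ell$. By (3.5), there is $h'>0$ such that, w.h.p., $\|h(x_{u'})\|\ge h'$ whenever $u'$ is free. Choose $u''\ge u'$ with $\epsilon_{u''}<h'$, and then $\Psi(u)>u''$ with $\mu_0\gamma^{\Psi(u)-u''}h'>\Lambda$.

Suppose that $\Psi(u)$ is free and that the interval contains no remote iteration and no accepted long step. Some step $k\in[u',\Psi(u))$ is accepted, since otherwise $\|\lambda_{\Psi(u)}\|>\Lambda$. By (i), $\|\lambda_k\|\ge\ell$. If $\|h(x_k)\|>\epsilon_k$, then $k$ is critical. Otherwise $\mu_k\epsilon_k\ge\ell$, so $\mu_k>\mu_0\gamma^u\ge\mu_u$. Let $j\in[u,k)$ be the last iteration before $k$ that increased the penalty parameter. Then

$$\|\lambda_j\|>\mu_j\epsilon_j\ge\mu_k\epsilon_k/\gamma\ge\ell/\gamma,$$

so $j$ is critical. This proves the claim.

*Step 4: crossing the threshold.* Fix an integer $r\geq1$ with $\gamma^{r-1}\ell>\Lambda$, and let $k$ be critical. By (ii) and Lemma 3.2, with conditional probability at least $\bar p^{\,r}$, the iterations $k,\dots,k+r-1$ either include an accepted long step or are all rejections. In the second case, $\|\lambda_{k+r}\|=\gamma^r\|\lambda_k\|>\Lambda$.

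Put $u_0=k_0$ and $u_{l+1}=\Psi(u_l)+r$. Let $A_l\in\mathcal F_{u_{l+1}}$ be the event that $[u_l,\Psi(u_l))$ contains a critical iteration, no long step is accepted in $[u_l,u_{l+1})$, and $u_{l+1}$ is free. Conditioning at the first critical iteration of the interval gives

$$\mathbb P(A_l\mid\mathcal F_{u_l})\le1-\bar p^{\,r}.$$

By Steps 2 and 3, w.h.p., if $u_W$ is free then all but at most $n_0$ of the events $A_0,\dots,A_{W-1}$ occur. Therefore, for $W>n_0$,

$$\limsup_{N\to\infty}\mathbb P(u_W\text{ is free})\le\binom W{n_0}(1-\bar p^{\,r})^{W-n_0}.$$

Choose $W$ so that the right side is less than $\delta/2$.

If a run stays in $X$ and $u_W$ is not free, then $\|\lambda_k\|>\Lambda$ for some $k\le u_W$. By Lemma 3.2, $x_k=\dots=x_\tau$ and $R\le\tau\le R+k$. Also $\|h(x_k)\|>\Lambda/(\mu_0\gamma^{u_W})$. Choose $t\ge u_W$ so that $\epsilon_t$ is below this number. Then each of the iterations $t,\dots,\tau-1$ multiplies the penalty parameter by $\gamma$, which gives the bounds on $\mu_\tau$. The existence of $\nu$ follows from (3.5). ∎

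A large penalty parameter does not by itself imply slow progress, because the line search may find steps much longer than $1/\mu_k$. We now exclude this for the sphere.

**Assumption A3.** We have $n\ge2$, $h(x)=\|x\|^2-1$, and $\epsilon_k=(k+1)^{-a}$ with $a>1$. The ratio $\log\gamma/\log\beta$ is irrational. The KKT points of $\bar f$ on the sphere have surface measure zero.

**Lemma 3.6.** *Suppose that A1–A3 hold. Let $z\in X$ with $h(z)\ne0$, and let $\omega>0$. For every $\theta>0$ outside a countable set there is $\kappa\in(0,1)$, independent of $N$, with the following property. Suppose that a run stays in $X$ and that*

$$\|x_\tau-z\|\le\kappa,\qquad\mu_\tau\ge1/\kappa,\qquad|\beta^j\mu_\tau-\theta|<\kappa\ \text{ for some }j\in\mathbb Z.$$

*Then the angle between the lines $\mathbb Rx_k$ and $\mathbb Rz$ is at most $\omega$ for all $k$ with $1\le\tau\le k\le\kappa\mu_\tau^{1/a}$.*

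*Proof.* We exclude all $\theta$ with $4\theta\in\beta^{\mathbb Z}$. We also exclude those for which a finite composition of the maps $y\mapsto y-\theta\beta^j\nabla q(y)$, $j\in\mathbb Z$, sends $z$ to the sphere. For each composition, the final value of $h$ is a polynomial in $\theta$ that equals $h(z)\ne0$ at $\theta=0$. The excluded set is therefore countable. In this proof, constants may also depend on $z$ and $\theta$, and $\kappa$ is chosen last.

Write $\mu=\mu_\tau$, $h_k=h(x_k)$ and $\theta_k=\alpha_k\mu$. For a large constant $M$, call $k\ge\tau$ *stiff* if $|\lambda_j|\ge M$ for all $\tau\le j\le k$. For stiff $k$, (3.1) gives

$$\sigma|\lambda_k|/2\le\|g_k\|\le2G|\lambda_k|,\qquad\|g_k\|\ge\max\{1,2G/\eta\}.$$

In particular, $\mu_{k+1}=\mu$. Since $|f(x_{k+1})-f(x_k)|\le G\alpha_k\|g_k\|\le\frac\eta2\alpha_k\|g_k\|^2$, inequality (2.1) yields

$$\theta_kh_k^2/K\le h_k^2-h_{k+1}^2+2\epsilon_k/\mu,\qquad\text{and hence}\qquad\theta_k\le K(1+\mu\epsilon_k/\lambda_k^2).\tag{3.6}$$

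*A lower bound on the next multiplier estimate.* We have $g_k=\nabla f(x_k)+2\mu h_kx_k$, so

$$h_{k+1}=(1-4\theta_k)h_k+r_k,\qquad r_k=-4\theta_kh_k^2-2\alpha_kx_k^T\nabla f(x_k)+\alpha_k^2\|g_k\|^2.$$

By (3.6), $\theta_k|h_k|\le K(|h_k|+1/M)$. Therefore

$$|r_k|\le K\theta_k|h_k|\,(|h_k|+1/M).$$

Since $4\theta\notin\beta^{\mathbb Z}$, we have $|1-4\theta_k|\ge\theta_k/K$ for all small $\kappa$. None of these constants depends on $M$. We can thus fix $M$ and $h_*>0$ so that $|h_{k+1}|\ge\theta_k|h_k|/K$ whenever $k$ is stiff and $|h_k|\le h_*$. For such $k$,

$$\lambda_{k+1}^2\ge(\alpha_k\mu\|g_k\|)^2/K\ge\mu\epsilon_k/K.\tag{3.7}$$

The last inequality is (3.2) if $\alpha_k<1$. If $\alpha_k=1$, it follows from $\mu\ge1$, $\|g_k\|\ge1$ and $\epsilon_k\le1$.

*The approach to the sphere.* Let $k_1\ge\tau$ be the first index with $|h_{k_1}|<h_*/2$. For small $\kappa$, the iterations $\tau\le k<k_1$ are stiff. By Lemma 3.1 and (3.6), each of them has $1/K\le\theta_k\le K$ and reduces $h_k^2$ by a fixed amount. Hence $k_1-\tau\le K$.

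These steps have the form $x_{k+1}=x_k-\theta_k\nabla q(x_k)+O(1/\mu)$. As $\kappa\to0$, the point $x_{k_1}$ therefore approaches a fixed finite set of images of $z$ under the compositions described above. None of these images lies on the sphere. So for small $\kappa$ we have $|h_{k_1}|\ge1/K$, the iteration $k_1$ is stiff, and $\theta_{k_1}\le K$.

*The later iterations.* Let $k_1\le k\le\kappa\mu^{1/a}$, and suppose that $k$ is stiff. Summing (3.6) gives $h_k^2\le h_*^2/4+K/\mu\le h_*^2$, so (3.7) applies. Since $\mu\epsilon_k\ge(2\kappa)^{-a}$, iteration $k+1$ is stiff when $\kappa$ is small. Moreover, (3.6) and (3.7) give $\theta_{k+1}\le K$, with a constant that does not depend on $k$. By induction, $\alpha_k\le K/\mu$ for all $\tau\le k\le\kappa\mu^{1/a}$.

Finally, $x_{k+1}=(1-2\theta_kh_k)x_k-\alpha_k\nabla f(x_k)$ and $\|x_{k+1}\|\ge\sigma/2$. Each step thus turns the line $\mathbb Rx_k$ by at most $K/\mu$. Its total angle from $\mathbb Rz$ is at most $K\kappa$, which is below $\omega$ for small $\kappa$. ∎

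Combining the two phases gives the main result.

**Theorem 3.7.** *Suppose that A1–A3 hold. For a.e. $x_0$ and every $\delta>0$, there are $\nu,\kappa>0$ and a set $\mathcal R\subseteq\mathbb N$ of natural density at least $1-\delta$ such that the following holds for all large $N$ with $R\in\mathcal R$. Outside an event of probability at most $\delta$, every run of ASPEN that stays in $X$ satisfies*

$$\kappa\,\gamma^{R/a}\le T_\nu\le\gamma^R/\kappa.$$

*Proof.* For a.e. $x_0$, the set $\mathcal O(x_0)$ avoids the sphere and all lines that join the origin to a KKT point of $\bar f$, because their union is null. Take $t$ from Theorem 3.5, applied with $\delta/2$, and take $Z_t$ from (3.5).

None of the points $\pm z/\|z\|$, $z\in Z_t$, is a KKT point of $\bar f$. By continuity and A2(a), there are $\omega>0$ and $\nu\in(0,1]$ such that, for large $N$, no $\nu$-KKT point of (1.1) lies within angle $\omega$ of a line $\mathbb Rz$, $z\in Z_t$. By (3.5) and Theorem 3.5, none of $x_0,\dots,x_\tau$ is then $\nu$-KKT, outside an event of probability $\delta/2+o(1)$.

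For all but countably many $\theta\in[\beta,1]$, Lemma 3.6 gives a number $\kappa(\theta)$ that works for every $z\in Z_t$. Choose finitely many of the intervals $(\theta-\kappa(\theta),\theta+\kappa(\theta))$ whose union $I$ covers all but a fraction $\delta/(2t+1)$ of $[\beta,1]$ in logarithmic measure. Let $\mathcal R$ be the set of $R$ such that $\mu_0\gamma^{R+l}\beta^{\mathbb Z}$ meets $I$ for every integer $|l|\le t$. The multiples of $\log\gamma/\log\beta$ are equidistributed modulo one by Weyl's theorem, so $\mathcal R$ has density at least $1-\delta$.

For $R\in\mathcal R$ and large $N$, Theorem 3.5 and (3.5) verify the hypotheses of Lemma 3.6 outside an event of total probability at most $\delta$. Hence $T_\nu$ is at least a fixed multiple of $\mu_\tau^{1/a}\ge(\mu_0\gamma^{R-t})^{1/a}$.

For the upper bound, let $\mu=\mu_\tau$. For large $N$ we have $\mu\nu\ge\max\{1,(G+1)/\sigma\}$. By (3.1), an FS iterate with $\|g_k\|\le\nu$ is then $\nu$-KKT. So $\|g_k\|>\nu$ and $\mu_k=\mu$ for $\tau\le k<T_\nu$. For such $k$, (2.1) and Lemma 3.1 give

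$$\sum_{k\le j<T_\nu}\|g_j\|^2\le K\mu\,(1+\mu q(x_k)).$$

Taking $k=\tau$ shows that at most $K\mu$ of these iterations have $\|g_j\|^2>\mu$. At the first one with $\|g_k\|^2\le\mu$, (3.1) gives $\mu q(x_k)\le K$, so at most $K\mu\nu^{-2}$ iterations remain. Thus $T_\nu\le R+t+K\gamma^{R+t}\nu^{-2}$. ∎

## 4 Convergence analysis of the modified method

In this section the batches are uniformly random, $N$ and $N_0$ are arbitrary, and only A1 is assumed. Put

$$\Gamma_k=\|\nabla F(x_k,\mu_k)\|,\qquad e_k=\|\nabla f_{\mathcal N_k}(x_k)-\nabla f(x_k)\|,\qquad w_k=e_k\min\{p_k,e_k\}.$$

We use Hoeffding's inequality for sampling without replacement [5, Section 6]. It states that the mean of $N_k$ draws from a population in $[-G,G]$ deviates from the population mean by at least $u$ with probability at most $2\exp(-N_ku^2/(2G^2))$. Applied to each coordinate, it gives, for $x_k\in X$,

$$\mathbb E(e_k^2\mid\mathcal F_k)\le K/N_k,\qquad\mathbb E(e_k^6\mid\mathcal F_k)\le K/N_k^3.\tag{4.1}$$

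The proof below rests on the fact that a step can harm the full penalty function only if the batch is inaccurate and the step also has a real chance of being rejected. The quantity $w_k$ measures both.

**Theorem 4.1.** *Suppose that A1 holds, and let $\nu\in(0,1]$. Let $T$ be the first iteration at which the iterate of Algorithm 2 is $\nu$-KKT or lies outside $X$. Then*

$$\mathbb E(T)\le K(R+\nu^{-3}).$$

*Moreover, if the $f_i$ are identical, $c\le\eta$ and $C\ge1$, then $N_k=N_0$ for all $k$.*

*Proof.* In the situation of the last statement, (2.1) implies the modified test, so no step is rejected. We prove the bound in three steps.

*Step 1: descent.* Let $x_k\in X$ and $\Delta_k=F(\bar x_k,\mu_k)-F(x_k,\mu_k)$. Fix $k_0\geq1$ so that $L\mu_0/\mu_{k_0}\le\eta/4$. We claim that for $k\ge k_0$,

$$\Delta_k\le-\alpha_k\Gamma_k^2/K+K\alpha_kw_k+K\epsilon_k.\tag{4.2}$$

We drop the index $k$. The gradient of $f-f_{\mathcal N_k}$ is $2L$-Lipschitz, and $\|g\|^2\ge\Gamma^2/2-e^2$. Hence (2.1) and Young's inequality give

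$$\Delta\le-\eta\alpha\|g\|^2+\alpha e\|g\|+L\alpha^2\|g\|^2+\epsilon\le-\tfrac\eta4\alpha\Gamma^2+K\alpha e^2+\epsilon.$$

This proves (4.2) in the FS phase, where $e=0$. It also proves it when $p>\min\{e,1/2\}$, because then $e\le2G$ implies $e^2\le Kw$.

It remains to treat an MB iteration with $p\le\min\{e,1/2\}$, so that $w=pe$. The mean of $\nabla F_i(x_k,\mu_k)$ over the indices that pass the test is within $2Gp$ of $\nabla F(x_k,\mu_k)$. By Jensen's inequality,

$$\frac1N\sum_{i\text{ passes}}\|\nabla F_i(x_k,\mu_k)\|^2\ge\frac{\Gamma^2}4-2G^2p^2.$$

For a failing index, compare $F_i$ with $F_{\mathcal N_k}$ and use (2.1). Since $\alpha\|g\|\le K$, the value of $F_i$ increases by at most $\epsilon+K\alpha\|g\|\le\epsilon+K\alpha(\Gamma+e)$. Averaging over all indices gives

$$\Delta\le-\tfrac c4\alpha\Gamma^2+K\alpha(p^2+p\Gamma+pe)+K\epsilon\le-\tfrac c8\alpha\Gamma^2+K\alpha pe+K\epsilon.$$

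This completes the proof of (4.2).

*Step 2: accumulated error.* For an integer $t\ge1$, let $W$ be the sum of $w_k$ over those $k\in[t,3t)$ with $x_k\in X$. We claim that

$$\mathbb E(W\mid\mathcal F_t)\le Kt^{1/3}.\tag{4.3}$$

All expectations in this step are conditional on $\mathcal F_t$. Put $b=t^{2/3}$. By (4.1), the terms with $N_k>b$ contribute at most $Kt/b=Kt^{1/3}$.

Let $\sum'$ run over the other terms. Each sample size sees at most one rejection, so

$$\mathbb E\sum\nolimits'p_kN_k^{-3/4}\le\sum_{1\le j\le b}j^{-3/4}\le4b^{1/4}.$$

Since $w_k\le p_k^{4/5}e_k^{6/5}$, Hölder's inequality and (4.1) give

$$\mathbb E\sum\nolimits'w_k\le\Big(\mathbb E\sum\nolimits'p_kN_k^{-3/4}\Big)^{4/5}\Big(\mathbb E\sum\nolimits'N_k^3e_k^6\Big)^{1/5}\le K(bt)^{1/5}=Kt^{1/3}.$$

This proves (4.3).

*Step 3: counting iterations.* Let $t\ge\max\{k_0,2R\}$. By (4.3) and Markov's inequality, $W\le Kt^{1/3}$ with conditional probability at least $3/4$. Suppose that this happens and that $x_k\in X$ for $t\le k<3t$.

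On this interval, $\mu_k$ and $1/\alpha_k$ are both of order $t^{1/3}$, by Lemma 3.1. Let $\Phi_k=F(x_k,\mu_k)/\mu_k\ge0$. Since $f\ge0$, the ratio $F(x,\mu)/\mu$ is nonincreasing in $\mu$. Dividing (4.2) by $\mu_k$ and summing, we obtain for every $u\in[t,2t)$

$$\sum_{u\le k<3t,\ k\text{ accepted}}\Gamma_k^2\le K(t^{2/3}\Phi_u+t^{1/3}).\tag{4.4}$$

Each of $[t,2t)$ and $[2t,3t)$ contains at least $t/2$ accepted steps. As $\Phi_t\le K$, (4.4) applied at $t$ yields some $u\in[t,2t)$ with $\Gamma_u\le K$. By (3.1), $\|\lambda_u\|\le K$, so $\Phi_u\le Kt^{-1/3}$. Applying (4.4) at this $u$ yields some $k\in[2t,3t)$ with $\Gamma_k\le Kt^{-1/3}$. By (3.1) again, $\|h(x_k)\|\le Kt^{-1/3}$.

There is thus an integer $t_0\le K(R+\nu^{-3})$ such that $\mathbb P(T\ge3t\mid\mathcal F_t)\le1/4$ for all $t\ge t_0$. Hence $\mathbb P(T\ge3^jt_0)\le4^{-j}$, and

$$\mathbb E(T)\le t_0+\sum_{j\ge0}3^{j+1}t_0\,4^{-j}=13t_0.\qquad∎$$

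Theorem 4.1 bounds iterations. We do not claim that Algorithm 2 is optimal in the number of component gradients.

## 5 Application to logistic regression

The classification experiments in [7] use

$$f_i(x)=\log(1+e^{-\xi_i^Tx}),\qquad h(x)=\|x\|^2-1,$$

where $\xi_i$ is a feature vector multiplied by its label. Suppose that the $\xi_i$ are independent copies of a vector $\xi$ whose norm is bounded above and away from zero. Suppose also that $\mathbb E\xi\ne0$ and that the law of $\xi$ is not concentrated on a line through the origin. For almost every data sequence, the assumptions on the problem can be checked as follows.

- A1 is immediate. The uniform law of large numbers gives the convergence in A2(a), with $\bar f=\mathbb Ef_1$. This function is real analytic and has a bounded Hessian.
- The Jacobian determinant of each gradient map of $\bar f$ is analytic. It is nonzero for large $\|x\|$, because $\nabla^2q=2h(x)I+4xx^T$. So $\bar f$ is nondegenerate.
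- On the sphere, $\nabla f_i(x)=-\xi_i/(1+e^{\xi_i^Tx})$ is bounded away from zero. Its variance is positive and continuous in $x$, and the empirical variance converges to it uniformly. This gives A2(b).
- We have $\bar f(x)-\bar f(-x)=-(\mathbb E\xi)^Tx$, so $\bar f$ is not constant on the sphere. By analyticity, its KKT points have surface measure zero.

The experiments use $\gamma=1.1$, $\beta=0.1$, $a=1.1$, $N_0=\lceil0.01N\rceil$ and unit increments. Then $R=\lfloor0.99N\rfloor$, and $\log\gamma/\log\beta$ is irrational because no positive power of $11$ is a power of $10$. With uniform batches, the bounds of Theorem 3.7 become, after adjusting $\kappa$,

$$\kappa\cdot1.1^{\,0.9N}\le T_\nu\le1.1^{\,0.99N}/\kappa.$$

They apply to all large $N$ outside a set of upper density at most $2\delta$. For the same accuracy and increments, the bound of Theorem 4.1 is $O(N)$. The values $c=\eta$ and $C=1$ used in [7] also meet the condition in the last part of that theorem.

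For the sphere, staying in $X$ only means staying bounded and away from the origin. This holds w.h.p. if

$$\bar f(x_0)+\mu_0q(x_0)+\sum_k\epsilon_k<\mu_0q_1\quad\text{for some }q_1<\tfrac12,\tag{5.1}$$

with $X=\{q\le q_1\}$. Indeed, by (2.1), the quantity $\bar f(x_k)/\mu_k+q(x_k)$ increases by at most $\epsilon_k/\mu_0+o(1)$ in each of the first $t$ iterations, so these iterates lie in $X$ w.h.p. The proof of Theorem 3.5 uses only these iterates and gives $x_\tau=x_t$, outside an event of arbitrarily small probability. In the FS phase, the same estimate holds with $f$ in place of $\bar f$ and without the error term.

Condition (5.1) holds whenever $|h(x_0)|<1$ and $\mu_0$ is large enough, and Theorem 3.7 then needs no assumption on the iterates. For the value $\mu_0=1$ used in [7], staying away from the origin remains a hypothesis.

These results are asymptotic in $N$, and $t$ and $\nu$ are not explicit. They are compatible with the fast initial progress reported in [7]. Those experiments also start exactly on the sphere, which is a null set. Our results cover arbitrarily small Gaussian perturbations of such starting points.

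## 6 Conclusions

The acceptance test and the penalty update of ASPEN work against each other. When the multipliers are nonzero, the mini-batch scenario is confined to a null set of starting points. On large heterogeneous data sets, all but a bounded number of mini-batch iterations only enlarge the batch and multiply the penalty parameter. On the sphere, this makes the iteration count exponential in the number of batch increases. The rule for increasing the batch, which is arbitrary in the asymptotic theory, therefore determines the complexity. A prescribed penalty sequence, together with rescaled trial steps and a rescaled test, reduces the dependence on that number to an additive linear term.

Three questions remain open. The first is to close the gap between the exponents $R/a$ and $R$ in Theorem 3.7. The second is to extend that theorem from the sphere to the general constraints of Theorem 3.5. The third is to treat additional samples with more than one index.
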